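# When Is a Max-Min Fair Policy Envy-Free?

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy can be fair to groups by giving them equal values (envy-free fairness) or by making the lowest value as high as possible (max-min fairness). Frauen, Melnychuk and Feuerriegel gave a condition under which these notions coincide for two groups once action fairness is imposed. We ask what happens with $k$ groups. We first show that the notions can coincide robustly if and only if the graph of overlaps between the groups' covariate distributions has at most two components. We then consider random outcome models in which each covariate cell is shared by $\ell$ groups, and determine the sharp threshold for coincidence. For $\ell=2$ and $\ell=3$, the number of groups that must stay at the minimum jumps from at most two to all $k$. For $\ell\ge4$, there is an intermediate phase, whose exponent we compute.

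## 1 Introduction

Fair off-policy learning requires a choice of fairness notion. Frauen et al. (2023) distinguish *action fairness*, which makes the recommendation independent of the sensitive attribute, from two forms of *value fairness*, envy-free and max-min. The choice between the last two matters, because equality may be attainable only by harming some groups without helping any.

Two lemmas of Frauen et al. address this choice. Their Lemma 1 shows that, without restrictions on policies, a value-maximizing policy is already max-min fair. Their Lemma 2 states that, with action fairness, two groups and a further condition on the optimal policy, max-min fairness is envy-free fairness at level zero. This suggests that action fairness reconciles the two notions. However, sensitive attributes such as ethnicity define many groups, and some of these may never share covariates.

In this paper, we ask: *under action fairness, how many groups does max-min fairness force to have the same value?* Action fairness links the groups in two ways.

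1. *A common treatment rate* links all groups, but through a single number.
2. *Common decisions at common covariates* link only groups that overlap, but through many decisions.

We make three **contributions**. (1) We characterize, for arbitrary atomless covariate distributions, when the two notions can coincide robustly. (2) We find the sharp threshold at which they do coincide in a random population with sparse overlap. (3) We identify a regime in which at most two groups determine the max-min value, and envy-freeness costs almost every group a constant amount.

## 2 Related work

**Value fairness:** Martinez et al. (2020) and Diana et al. (2021) advocate minimax criteria because equalization can be Pareto dominated. Viviano and Bradic (2024) avoid this by choosing among Pareto-optimal policies. For two groups, Liang et al. (2021) characterize the conflict between equality and efficiency through a condition called group balance. Bian et al. (2026) study when action fairness and outcome fairness are jointly feasible, also for two groups.

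**Active constraints in random programs:** The closest mathematical work asks when every training point is a support vector (Hsu et al., 2021). Ardeshir et al. (2021) prove a sharp threshold of $2n\log n$ Gaussian features for $n$ points. There, the obstruction is a constraint that holds without being imposed. Our constant $c_+$ below has the same origin, and we borrow their leave-one-out viewpoint. We also use the locality of linear programs under removal of constraints (Gärtner and Welzl, 2001). Independent random utilities are a standard model in fair division (Dickerson et al., 2014).

**Research gap:** The characterizations above concern two groups. The support vector thresholds concern dense constraints without parity requirements. To our knowledge, no earlier work relates the number of equalized groups to their overlap or finds the jump described in Theorem 2.

## 3 Problem setting

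We follow Frauen et al. (2023). There are covariates $X$, a sensitive attribute $S\in\mathcal S=\{1,\dots,k\}$ with $k\ge2$, an action $A\in\{0,1\}$ and an outcome $Y$. Let $P_s$ be the law of $X$ given $S=s$. Put $\mu_a(x,s)=\mathbb E[Y(a)\mid X=x,S=s]$ and $\tau=\mu_1-\mu_0$.

**Assumption 1.** Every group has positive probability, each $P_s$ is atomless, and the outcome model $\mu=(\mu_0,\mu_1)$ is bounded.

Observational data identify $\mu$ under consistency, positivity and ignorability given $(X,S)$. We study the population problem. A policy $\pi:\mathcal X\to[0,1]$ has treatment rates and group values

$$q_s(\pi)=\int\pi\,dP_s,\qquad V_s(\pi)=\int\big[\mu_0(x,s)+\pi(x)\tau(x,s)\big]\,dP_s(x).$$

A policy is action-fair if $\pi(X)$ is independent of $S$. This implies equal treatment rates. Conversely, for atomless laws, any randomized rule can be replaced by a deterministic rule that preserves finitely many given integrals, and the attainable vectors of integrals form a compact convex set (Dvoretzky et al., 1951). A deterministic rule with equal rates is action-fair. Both requirements therefore give the same compact convex set of value vectors, and we call a policy **fair** if its rates are equal.

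**Task:** A *max-min policy* is a fair policy attaining

$$t=\max_{\pi\text{ fair}}\ \min_sV_s(\pi).$$

An *envy-free policy* is a fair policy with $V_1=\dots=V_k$. It is *optimal* if this common value is as large as possible. We ask when the two notions **coincide**, meaning that the max-min policies are exactly the optimal envy-free policies.

## 4 Binding groups and overlap

Max-min policies need not be unique, so we count only the ties that cannot be avoided.

**Definition 1 (Binding groups).** A group $s$ is *binding* if $V_s(\pi)=t$ for every max-min policy $\pi$. The set of binding groups is $T$.

**Lemma 1.** *The set $T$ is nonempty. A fair policy that gives every group in $T$ at least $t$ gives every group in $T$ exactly $t$. The two notions coincide if and only if $T=\mathcal S$. If $T\ne\mathcal S$, every envy-free policy is Pareto dominated by a fair policy.*

All proofs are in Appendix A.

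**Definition 2 (Overlap graph).** The *overlap graph* on $\mathcal S$ joins $s$ and $s'$ if $P_s$ and $P_{s'}$ are not mutually singular.

**Theorem 1 (Two components).** *Fix covariate distributions satisfying Assumption 1.*

*(i) Take any outcome model and add a baseline $b_s$ to both outcomes of each group $s$. For Lebesgue-almost every $b\in\mathbb R^k$, the set $T$ meets at most two components of the overlap graph.*

*(ii) For any one or two components, there is a nonempty open set of outcome models, in the supremum norm, on which $T$ is exactly their union.*

*Hence the two notions coincide on a nonempty open set of outcome models if and only if the overlap graph has at most two components. With $d\ge2$ actions, the same statements hold with up to $d$ components.*

Two groups always form at most two components, so the obstruction cannot appear in the binary case. With three or more groups that can be told apart from their covariates, coincidence occurs only for a null set of baselines.

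## 5 A sharp threshold for coincidence

Theorem 1 says when coincidence is possible. We now ask when it is typical.

### 5.1 Random populations

As in the simulations of Frauen et al., one covariate is a proxy for $S$ and another is independent of $S$. We call them the *region* and the *level*.

The groups are equally likely. Each region is inhabited by exactly $\ell$ groups, and each group is spread uniformly over $D$ regions. The level is uniform on $m$ values, independently of region and group. A further independent uniform covariate makes the laws atomless and does not affect outcomes.

A *cell* is a pair of a region and a level, so each group occupies $M=Dm$ cells. For $s\ne s'$, let $Q_{ss'}$ be the number of regions shared by $s$ and $s'$, divided by $D(\ell-1)$. Set $Q_{ss}=0$. The matrix $Q$ is symmetric and stochastic.

**Assumption 2.** Fix $\ell\ge2$ and $c>0$, and let $k\to\infty$. We assume:

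1. $m\to\infty$ and $M/\log k\to c$;
2. $\gamma:=\|Q-\frac1k\mathbf 1\mathbf 1^\top\|_{\rm op}\to0$;
3. the means $\mu_a(x,s)$ are independent standard normals across actions, cells and groups.

The second condition says that the overlap graph is an expander. It holds for typical random regular designs when $D$ grows slowly enough (Friedman, 2008; Dumitriu and Zhu, 2021). We treat the design as fixed.

### 5.2 Main result

Let $Z_0,Z_1$ be independent standard normals. Their maximum has mean $\kappa=1/\Gamma(\frac12)\approx0.564$ and lower-tail rate function

$$I(y)=\sup_{\beta\ge0}\Big\{-\beta y-\frac{\beta^2}{2}-\log\operatorname{erfc}\frac\beta2\Big\},\qquad y\le\kappa .$$

This function decreases continuously and strictly from $\infty$ to $0$. Define $v<\kappa$ by $cI(v)=1$, and put

$$t^\star=\frac{\kappa}{\sqrt\ell},\qquad c_-=\frac1{I(t^\star)},\qquad c_+=\frac{2}{(t^\star)^2}.$$

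Asymptotically, $t^\star$ is the best average value, and $v$ is what the least fortunate group obtains if it makes all its own decisions. Note that $v<t^\star$ exactly when $c<c_-$.

**Theorem 2 (Number of binding groups).** *Under Assumption 2, $t\to\min\{v,t^\star\}$ in probability. Moreover, the following hold with probability tending to one.*

*(i) If $c<c_-$, then $|T|\le2$. For each fixed $\varepsilon>0$, some max-min policy gives all but $o(k)$ groups at least $t^\star-\varepsilon$, while no envy-free policy gives any group more than $v+\varepsilon$.*

*(ii) If $c_-<c<c_+$, then $k-|T|=k^{1-c/c_++o(1)}$.*

*(iii) If $c>\max\{c_-,c_+\}$, then $T=\mathcal S$.*

*The probability of coincidence tends to $0$ if $c<\max\{c_-,c_+\}$, and to $1$ if $c>\max\{c_-,c_+\}$.*

## 6 Implications

**Thresholds:** The table evaluates the two constants. The threshold for coincidence is in bold.

| Groups per cell $\ell$ | 2 | 3 | 4 | 5 |
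|---|---|---|---|---|
| $c_-$ | **49.5** | **23.7** | 16.9 | 13.8 |
| $c_+$ | 12.6 | 18.8 | **25.1** | **31.4** |

We have $c_->c_+$ exactly when $\ell\le3$ (Appendix B). In that case phase (ii) is empty, and $|T|$ jumps from at most two to $k$. The number of cells per group needed for coincidence is smallest at $\ell=3$.

**Insights:** The constants describe different obstructions. Below $c_+$, some group exceeds the minimum even when its value is ignored. Below $c_-$, some group cannot reach $t^\star$ even when it decides everything that affects it. Envy-freeness then holds the whole population down to that group's level.

**Conclusion:** A common treatment rate can generically equalize only two components of the population. Equalizing more groups requires shared covariates, and Theorem 2 determines how many are needed in a random population. That theorem is asymptotic and assumes independent Gaussian effects. We leave correlated effects and the critical windows open.

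## Appendix A. Proofs

### A.1 Proof of Lemma 1

Averaging max-min policies gives a max-min policy $\pi^\circ$ with $V_s(\pi^\circ)>t$ for every $s\notin T$. Hence $T\ne\emptyset$.

Let a fair $\pi$ give every group in $T$ at least $t$. For small $\eta>0$, the policy $(1-\eta)\pi^\circ+\eta\pi$ is max-min. Its values on $T$ equal $t$, and hence so do those of $\pi$.

An envy-free policy has common value at most $t$. If $T=\mathcal S$, the max-min policies are exactly the envy-free policies of value $t$. Otherwise $\pi^\circ$ is not envy-free and dominates every envy-free policy. ∎

### A.2 Proof of Theorem 1

We treat $d$ actions, labelled $1,\dots,d$. Policies and rates then take values in a simplex of dimension $d-1$.

**Part (i).** Let $C_1,C_2,\dots$ be the components, and assume there are more than $d$. Define

$$\phi_j(q)=\max\Big\{\min_{s\in C_j}V_s(\pi):\ q_s(\pi)=q\text{ for all }s\in C_j\Big\}.$$

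These functions are concave and upper semicontinuous. Different components live on disjoint sets, so their policies can be chosen separately. Thus $t=\max_q\min_j\phi_j(q)$. Helly's theorem, applied to the superlevel sets of the $\phi_j$, gives a set $J$ of $d$ components with $t=\max_q\min_{j\in J}\phi_j(q)$.

For a component $h$, let $t_{-h}=\max_q\min_{j\ne h}\phi_j(q)$. Let $r_h$ be the maximum of $\phi_h$ over the maximizers in this problem. Adding a constant to the baselines in $C_h$ adds that constant to $r_h$ and leaves $t_{-h}$ unchanged. As functions of $b$, $r_h$ is upper semicontinuous and $t_{-h}$ is continuous. By Fubini's theorem, for almost every $b$ we have $r_h\ne t_{-h}$ for all $h$.

For $h\notin J$, we have $t_{-h}=t$ and $r_h\ge t$. Hence $r_h>t$, and some max-min policy puts all of $C_h$ above $t$. So $T$ meets only components in $J$.

**Part (ii).** Let $C=C_1\cup\dots\cup C_r$ with $r\le d$, and let $p_s=dP_s/dP_X$. Choose an oriented spanning tree in each of these components.

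Since $P_X$ is atomless, we can choose disjoint sets $B_e$ of positive measure, one per tree edge, on which the densities of both endpoints are bounded away from zero. By Dvoretzky et al. (1951), each $B_e$ splits into two parts that have equal measure under every $P_s$. Let $h_e$ be $+1$ and $-1$ on these parts, and $0$ elsewhere.

Give groups outside $C$ the constant outcome $1$. For $s\in C_j$, set

$$\mu_a(x,s)=\frac{\mathbf 1\{a=j\}-\mathbf 1\{a\le r\}/r}{|C_j|}+\mathbf 1\{a=1\}\sum_{e\ni s}\pm\frac{h_e(x)}{p_s(x)},$$

with opposite signs at the two ends of each edge. For a fair policy with rate vector $q=(q^1,\dots,q^d)$,

$$V_s=\frac{q^j-\frac1r\sum_{a\le r}q^a}{|C_j|}+\sum_{e\ni s}\pm\int\pi(1\mid x)\,h_e(x)\,dP_X .$$

Hence $\sum_{s\in C}V_s=0$.

Consider the policies $\pi=q+\sum_ez_eh_e\cdot(1,-1,0,\dots,0)$, with $q$ near uniform and $z$ near zero. They are fair. The vector $q$ transfers value between components, and $z$ transfers value along tree edges. Their values on $C$ therefore cover a neighbourhood of zero in the hyperplane $\sum_{s\in C}V_s=0$. In particular, there is $\eta\in(0,1)$ such that, for each $s\in C$, some fair policy gives every group other than $s$ at least $\eta$.

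Now perturb $\mu$ by at most $\eta/3$. Every value changes by at most $\eta/3$, so $t\le\eta/3$. No group outside $C$ is binding. For each $s\in C$, some fair policy gives all other groups more than $t$, so $s\in T$ by Lemma 1. ∎

### A.3 Auxiliary lemmas

We now work under Assumption 2, with $k$ large. Constants in $O(\cdot)$ depend only on $\ell$ and $c$, and "whp" means with probability tending to one.

We identify a policy with its vector of cell averages $\pi_x\in[0,1]$. The fair policies then form a polytope. Write $s\in x$ if $s$ inhabits cell $x$, and say that $x$ *meets* $G\subseteq\mathcal S$ if it contains a member of $G$.

Put $Q(s,G)=\sum_{s'\in G}Q_{ss'}$. At most a fraction $\ell Q(s,G)$ of the cells of $s$ meet $G\setminus\{s\}$. At most a fraction $Q(s,G)$ have all their other members in $G$. The definition of $\gamma$ gives

$$Q_{ss'}\le\gamma+\frac1k,\qquad \sum_{s\in G}Q(s,G)\le|G|\Big(\frac{|G|}k+\gamma\Big).\tag{1}$$

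The first two lemmas turn nearly equal rates into equal rates. Lemma 2 is related to the $\ell_1$ bounds of Berinde et al. (2008) for sparse vectors.

**Lemma 2.** *There is $\rho=\rho(\ell)>0$ such that $\frac1M\sum_x\big|\sum_{s\in x}\lambda_s\big|\ge\rho\|\lambda\|_1$ for all $\lambda\in\mathbb R^k$.*

*Proof.* List the members of a uniform random cell in random order as $S_1,\dots,S_\ell$. Each is uniform on $\mathcal S$. For $i\ne j$,

$$|\operatorname{Cov}(f(S_i),g(S_j))|\le\gamma\sqrt{\mathbb Ef^2\,\mathbb Eg^2}.$$

Put $\xi_i=\lambda_{S_i}$ and $\Sigma=\sum_i\xi_i$, and normalize so that $\mathbb E|\xi_1|=1$. There are $kM/\ell$ cells, so it suffices to bound $\mathbb E|\Sigma|$ below by a positive constant.

Let $L=8\ell^2$, $F(u)=\mathbb P(|\xi_1|>u)$ and $a=\int_L^\infty F$. For $u\ge L$, Markov's inequality gives $F(\frac u{2\ell})\le\frac1{4\ell}$. If $|\xi_1|>u$ and all other $|\xi_j|\le\frac u{2\ell}$, then $|\Sigma|>u/2$. The covariance bound and a union bound give

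$$\mathbb P(|\Sigma|>u/2)\ge\tfrac34F(u)-\ell\gamma F(\tfrac u{2\ell}).$$

Integrating over $u\ge L$ yields $\mathbb E|\Sigma|\ge\frac38a-\ell^2\gamma$. This suffices if $a\ge1/(8\ell L)$.

Otherwise, clip each $\xi_i$ to $[-L,L]$ and call the new sum $\tilde\Sigma$. The covariance bound gives $\mathbb E\tilde\Sigma^2\ge\ell(1-\ell\gamma)(1-a)^2$. Since $|\tilde\Sigma|\le\ell L$,

$$\mathbb E|\Sigma|\ge\frac{(1-\ell\gamma)(1-a)^2}{L}-\ell a\ge\frac1{8L}.\qquad∎$$

**Lemma 3.** *Let $W\subseteq\mathcal S$, $q\in[\frac14,\frac34]$ and $0<\varepsilon\le\rho/16$. Suppose $q_s(\pi)=q$ on $W$. Suppose also that every $s\notin W$ has $|q_s(\pi)-q|\le\varepsilon$, and that at most a fraction $\varepsilon$ of its cells meet $W$. Then some fair $\pi'$ agrees with $\pi$ on the cells meeting $W$ and satisfies $\|\pi'-\pi\|_\infty\le16\varepsilon/\rho$.*

*Proof.* Call a cell free if it does not meet $W$. Let $z$ range over vectors supported on free cells with $\|z\|_\infty\le1$. By Lemma 2, the convex set of vectors $(q_s(z))_{s\notin W}$ has support function at least $(\rho-\varepsilon)\|\lambda\|_1$. It therefore contains the cube of radius $\rho/2$.

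Put $\eta=16\varepsilon/\rho$, and set $\pi'=(1-\eta)\pi+\eta(q+z/4)$ on free cells. For $s\notin W$,

$$q_s(\pi')-q=(1-\eta)\big(q_s(\pi)-q\big)+\frac\eta M\sum_{x\ni s,\ x\text{ not free}}(\pi_x-q)+\frac\eta4q_s(z).$$

The first two terms total at most $2\varepsilon=\eta\rho/8$ in absolute value. One choice of $z$ therefore cancels them for all $s\notin W$. ∎

Next, let $\psi_s(q)$ be the largest $V_s(\pi)$ over all policies with $q_s(\pi)=q$. Let

$$u_s=\max_q\psi_s(q)=\frac1M\sum_{x\ni s}\max_a\mu_a(x,s).$$

Let $\pi^0$ choose in each cell the action maximizing $\sum_{s\in x}\mu_a(x,s)$. It maximizes $\sum_sV_s$ over all policies. By symmetry, $\mathbb Eq_s(\pi^0)=\frac12$ and $\mathbb EV_s(\pi^0)=t^\star$. Given $\varepsilon>0$, call $s$ *atypical* if either quantity differs from its mean by more than $\varepsilon$.

**Lemma 4.** *There is a constant $K=K(c)$ such that, for each fixed $\varepsilon>0$:*

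*(a) Whp, for all $s,\pi,\pi'$, we have $|V_s(\pi)|\le K$ and*
$$|V_s(\pi)-V_s(\pi')|\le K\Big(\frac1M\sum_{x\ni s}|\pi_x-\pi'_x|\Big)^{1/2}.$$

*(b) For fixed $y<\kappa$, both $\mathbb P(u_s\le y)$ and $\mathbb P(\psi_s(\frac12)\le y)$ equal $k^{-cI(y)+o(1)}$. Both $\min_su_s$ and $\min_s\psi_s(\frac12)$ tend to $v$ in probability.*

*(c) Whp, $\frac1k\sum_sV_s(\pi^0)=t^\star+o(1)$ and only $o(k)$ groups are atypical.*

*(d) Whp, for every $s$, at most a fraction $\varepsilon$ of its cells contain an atypical group other than $s$.*

*Proof.* (a) A chi-squared tail bound and a union bound give $\frac1M\sum_{x\ni s}(|\mu_0|+|\mu_1|)^2\le K^2$ for all $s$ whp. Apply Cauchy–Schwarz.

(b) The estimate for $u_s$ is Cramér's theorem. Since $\psi_s(\frac12)\le u_s$, only an upper bound on the second probability is needed. Linear programming duality gives

$$\psi_s(\tfrac12)=\min_{\theta\in\mathbb R}\frac1M\sum_{x\ni s}\max\{\mu_0(x,s)+\theta,\ \mu_1(x,s)-\theta\}.$$

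The normal distribution function $\Phi$ is log-concave, so $\Phi(y-\theta)\Phi(y+\theta)\le\Phi(y)^2$. For fixed $\theta$, each summand thus stochastically dominates $\max\{Z_0,Z_1\}$.

The average is 1-Lipschitz in $\theta$. It has a minimizer in $[-M,M]$, except with probability $e^{-\Omega(M^2)}$. Chernoff's bound on a grid of mesh $1/M$ gives

$$\mathbb P(\psi_s(\tfrac12)\le y)\le O(M^2)e^{-MI(y+1/M)}+e^{-\Omega(M^2)}.$$

The limits follow from independence across groups.

(c) The first claim is the law of large numbers over cells. The second follows from Markov's inequality, since each group is atypical with probability $o(1)$.

(d) Fix an integer $j$ and a set of $j$ groups. Discard the cells shared by two of them. By (1), each group loses a fraction $o(1)$ of its cells. On the event in the proof of (a), this changes its centered rate and value by $o(1)$.

The remaining centered sums are independent across the $j$ groups and have independent sub-Gaussian terms. For each group, one of the two exceeds $\varepsilon/2$ in absolute value with probability at most $k^{-\zeta}$, where $\zeta>0$ does not depend on $j$.

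There are at most $k(\ell M)^j$ choices of a group and $j$ of its neighbours. Taking $j>2/\zeta$, whp every group has fewer than $j$ atypical neighbours. Now apply (1). ∎

For nonempty $G\subseteq\mathcal S$, let $t_G=\max_{\pi\text{ fair}}\min_{s\in G}V_s(\pi)$, and let $\pi^G$ be the lexicographically smallest maximizer. Fairness is still required for all $k$ groups, but $t_G$ and $\pi^G$ depend only on the outcomes of groups in $G$.

**Lemma 5.** *(a) In each region, at most $\ell+1$ cells have $0<\pi^G_x<1$.*

*(b) Suppose that $V_s(\pi^G)>t_G$ for all $s\notin G$, or that $V_s(\pi^{\mathcal S})>t$ for all $s\notin G$. Then $\pi^G=\pi^{\mathcal S}$ and $t_G=t$.*

*(c) Almost surely, $\pi^{\mathcal S}$ and $\pi^T$ agree on every cell meeting $T$.*

*Proof.* (a) On $\ell+2$ such cells, some nonzero perturbation has zero sum and preserves the values of the $\ell$ inhabitants. Small steps in both directions are feasible, and one lowers the policy lexicographically.

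(b) In the first case, $\pi^G$ is max-min and $t_G=t$. Every max-min policy is then optimal for $G$, so $\pi^G=\pi^{\mathcal S}$.

In the second case, suppose the policies differ. A short step from $\pi^{\mathcal S}$ towards $\pi^G$ keeps the groups outside $G$ above $t$. It raises the minimum if $t_G>t$, and gives a lexicographically smaller max-min policy if $t_G=t$. Both are impossible.

(c) For a set $G$ and a face of the fair polytope with direction space $E$, consider

$$\Lambda:E\to\mathbb R^G,\qquad (\Lambda z)_s=\sum_{x\ni s}\tau(x,s)z_x .$$

Its minors are polynomials in $\tau$. Almost surely, each of these finitely many maps has the largest rank that it attains for any $\tau$.

Take $G=T$, and take the face whose relative interior contains the midpoint of $\pi^{\mathcal S}$ and $\pi^T$. By Lemma 1, both policies give exactly $t$ to each group in $T$. Hence $z=\pi^{\mathcal S}-\pi^T\in\ker\Lambda$. No coordinate vector $e_s$ is in the range of $\Lambda$, since a short step from the midpoint would then contradict Lemma 1.

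Suppose $z_x\ne0$ for a cell containing some $s\in T$. Then the coordinate functional of $x$ is outside the row space of $\Lambda$, and $e_s$ is outside its column space. Changing $\tau(x,s)$ adds a multiple of their outer product to $\Lambda$ and so raises its rank. This is a contradiction. ∎

### A.4 Proof of Theorem 2

**Step 1: The max-min value.** Lemma 4(b,c) gives $t\le\min\{v,t^\star\}+o(1)$ whp.

For the converse, fix a small $\varepsilon$. Give each group a target policy: $\pi^0$ if it is typical, and a maximizer for $\psi_s(\frac12)$ if it is atypical. Let $\pi^1$ follow the target of $s$ on cells whose only atypical member is $s$, and follow $\pi^0$ elsewhere.

By Lemma 4(d), $\pi^1$ differs from each group's target on at most a fraction $\varepsilon$ of its cells. All rates are thus within $2\varepsilon$ of $\frac12$. Lemma 3 with $W=\emptyset$ and Lemma 4(a) give a fair policy with

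$$V_s\ge\begin{cases}t^\star-O(\sqrt\varepsilon),& s\text{ typical},\\ \psi_s(\frac12)-O(\sqrt\varepsilon),& s\text{ atypical}.\end{cases}\tag{2}$$

As $\varepsilon$ is arbitrary, $t\to\min\{v,t^\star\}$.

**Step 2: Part (i).** Here $v<t^\star$. Fix $\eta>0$ with $v+\eta<t^\star$ and $cI(v+\eta)>\frac34$, and put

$$W=\{s:\psi_s(\tfrac12)\le v+\eta\}.$$

Groups belong to $W$ independently, each with probability at most $k^{-3/4}$. At most $k\ell M$ pairs of groups overlap, so whp no two members of $W$ share a cell. Also whp, $W$ contains the group $s_0$ minimizing $u_s$.

Let $\bar q$ maximize $\min_{s\in W}\psi_s(q)$, and call the maximum $\bar t$. Then $t\le\bar t\le u_{s_0}$, so $\bar t\to v$.

We claim that $\bar q\to\frac12$. Fix $\alpha>0$. A given group has at least $\alpha M$ cells with $|\tau|\le\delta$ with probability at most $2^M\delta^{\alpha M}$. For small fixed $\delta$, whp no group does. Let $q_0$ be the fraction of cells of $s_0$ with $\tau>0$. Then, for all $q$,

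$$u_{s_0}-\psi_{s_0}(q)\ge\delta\,(|q-q_0|-\alpha).$$

The left side is $o(1)$ at both $q=\bar q$ and $q=\frac12$. Thus $|\bar q-\frac12|\le2\alpha+o(1)$, which proves the claim.

A typical group has $\psi_s(\frac12)\ge t^\star-O(\sqrt\varepsilon)$. For small $\varepsilon$, every member of $W$ is therefore atypical. On the cells of each $s\in W$, replace $\pi^1$ by a maximizer for $\psi_s(\bar q)$. A group outside $W$ still deviates from its target only on cells containing another atypical group.

Lemma 3 now applies with $W$, $\bar q$ and $3\varepsilon$. The resulting fair policy has $V_s=\psi_s(\bar q)\ge\bar t$ on $W$. Outside $W$ it satisfies (2), and hence

$$V_s\ge v+\eta-O(\sqrt\varepsilon)>\bar t .$$

It is therefore max-min, and $T\subseteq\{s:\psi_s(\bar q)=\bar t\}$.

The graph of $\psi_s$ lies in finitely many lines, indexed by a set of fully treated cells and one partially treated cell. The intercept and slope of each line have a joint density, because $\mu_0+\mu_1$ is independent of $\tau$. Lines of different groups are independent. Almost surely, no three of the graphs share a point, and so $|T|\le2$.

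The remaining claims in (i) follow from (2), Lemma 4(c), and the fact that envy-free policies have value at most $t$.

**Step 3: If $c>c_-$, then $T$ is not small.** Now $v>t^\star$. Fix a small $\delta>0$ and suppose $|T|\le\delta k$.

Start from $G=T$ and repeatedly add a group $s\notin G$ with $Q(s,G)>3\delta$. If $|G|$ reached $2|T|$, we would have $\sum_{s\in G}Q(s,G)>3\delta|G|$, contradicting (1). The process thus stops with $|G|\le2\delta k$ and $Q(s,G)\le3\delta$ for all $s\notin G$.

By (1), each nonempty $G'\subseteq G$ has a member with $Q(s,G')\le3\delta$. Removing such members one at a time orders $G$ so that each group shares at most a fraction $3\ell\delta$ of its cells with later groups.

On each cell meeting $G$, use a maximizer for $\psi_s(\frac12)$, where $s$ is the cell's last member in this order. Set $\pi_x=\frac12$ on all other cells. All rates are within $3\ell\delta$ of $\frac12$. Lemmas 3 and 4 then give a fair policy with $V_s\ge v-O(\sqrt\delta)-o(1)$ on $G$.

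For small $\delta$, this exceeds $t=t^\star+o(1)$, contradicting Lemma 1. Hence $|T|>\delta k$ whp.

**Step 4: Upper bound on the number of nonbinding groups.** Still assume $c>c_-$. Fix a set $U$ of size $j$ with $1\le j\le(1-\delta)k$, and let $G=\mathcal S\setminus U$. Let $R_U$ be the maximum of $\sum_{s\in U}V_s(\pi)$ over all policies, fair or not, that agree with $\pi^G$ on the cells meeting $G$. By Lemma 5(c), $T=G$ almost surely implies $R_U\ge jt$.

Condition on the outcomes of $G$. Then $R_U$ is a $\sqrt{j/M}$-Lipschitz function of independent standard normals. Cells meeting $G$ contribute mean zero, and each cell inside $U$ contributes mean $\ell t^\star/M$. By (1), the conditional mean of $R_U$ is at most $t^\star j(j/k+\gamma)$. Once $\gamma\le\delta/4$, Gaussian concentration gives

$$\mathbb P\big(T=G,\ t\ge(1-\tfrac\delta4)t^\star\big)\le\exp\Big\{-\frac{Mj}{c_+}\Big(1-\frac jk-\frac\delta2\Big)^2\Big\}.\tag{3}$$

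Over all $U$ with $\delta k\le j\le(1-\delta)k$, these bounds sum to at most $2^ke^{-Mk\delta^3/(4c_+)}$, which tends to zero. For each $j\le\delta k$, the sets of size $j$ contribute at most

$$\big(ek^{1-\omega}/j\big)^j,\qquad \omega=(1-5\delta)\,c/c_+ .$$

If $c>c_+$, choose $\delta$ so that $\omega>1$. The sum over $j\ge1$ tends to zero, which together with Steps 1 and 3 proves (iii).

If $c<c_+$, the sum over $j\ge e^2k^{1-\omega}$ tends to zero. Since $\delta$ is arbitrarily small, this proves the upper bound in (ii).

**Step 5: Lower bound on the number of nonbinding groups.** Assume only that $c<c_+$. Fix $\varepsilon>0$ with $c(t^\star+2\varepsilon)^2<2$, and put

$$\theta=(t^\star+2\varepsilon)\sqrt M,\qquad p=1-\Phi(\theta),\qquad \sigma_s(\pi)^2=\frac1{M^2}\sum_{x\ni s}\big(\pi_x^2+(1-\pi_x)^2\big).$$

Write $-s$ for $\mathcal S\setminus\{s\}$, and define

$$\mathcal E_s=\big\{t_{-s}\le t^\star+\varepsilon,\ \ V_s(\pi^{-s})>\theta\,\sigma_s(\pi^{-s})\big\}.$$

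By Lemma 4(a,c), whp we have, for all $s$,

$$t_{-s}\le\frac{\sum_{s'}V_{s'}(\pi^0)+K}{k-1}\le t^\star+\varepsilon .$$

Given the outcomes of the other groups, $V_s(\pi^{-s})/\sigma_s(\pi^{-s})$ is standard normal. Hence $\mathbb P(\mathcal E_s)=(1-o(1))p$, uniformly in $s$.

Lemma 5(a) gives $M\sigma_s(\pi^{-s})^2\ge1-(\ell+1)/m\to1$. On $\mathcal E_s$ we therefore have $V_s(\pi^{-s})>t_{-s}$. By Lemma 5(b), $\pi^{-s}=\pi^{\mathcal S}$ and $s\notin T$.

On $\mathcal E_s\cap\mathcal E_{s'}$ with $s\ne s'$, Lemma 5(b) also gives

$$\pi^{-s}=\pi^{-s'}=\pi^{\mathcal S\setminus\{s,s'\}}.$$

The last policy is independent of the outcomes of $s$ and $s'$, so $\mathbb P(\mathcal E_s\cap\mathcal E_{s'})\le p^2$. As $kp\to\infty$, Chebyshev's inequality gives, whp,

$$k-|T|\ge\tfrac12kp=k^{1-c(t^\star+2\varepsilon)^2/2+o(1)}.$$

Letting $\varepsilon\to0$ completes (ii). It also shows that coincidence fails whp for every $c<c_+$. With (i), (iii) and Lemma 1, this proves the final statement of the theorem. ∎

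## Appendix B. Comparison of the constants

Let $f(\beta)$ be the expression maximized in $I(t^\star)$. The variable $\max\{Z_0,Z_1\}$ has the independent Gaussian summand $(Z_0+Z_1)/2$, so $f''\le-\frac12$. Hence, for every $\beta\ge0$,

$$f(\beta)\le I(t^\star)\le f(\beta)+f'(\beta)^2 .$$

Take $\beta=0.4$ and use $\operatorname{erfc}(0.2)=0.777297\ldots$

- For $\ell=3$, we obtain $0.0416<I(t^\star)<0.0425$, whereas $1/c_+=0.0530\ldots$
- For $\ell=4$, we obtain $I(t^\star)>0.059$, whereas $1/c_+=0.0397\ldots$

Since $c_-$ decreases and $c_+$ increases with $\ell$, we have $c_->c_+$ exactly when $\ell\le3$. The same bounds show that $\max\{c_-,c_+\}$ is smallest at $\ell=3$.
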